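\documentclass{llncs}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Gaussian Mixture Likelihoods on $M$ Distinct Points
Can Have $\binom{M-2}{2}$ Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
Am\'endola, Drton and Sturmfels found $M$ real data points for which the likelihood of a mixture of two Gaussians has at least $M/2$ non-trivial critical points. We show that $M$ points, repeated with very large multiplicities, can produce $\binom{M-2}{2}$ local maxima. These realize all but $O(M)$ of the clusterings that the model can express. For $k$ components we obtain $\binom{M-2}{2k-2}$, which for fixed $k$ is the largest possible order for maxima with distinct clusterings. For two Gaussians in fixed dimension $n\geq 2$ we obtain order $M^{n(n+3)/2-1}$ local maxima, within a factor $O(M)$ of the number of clusterings, and $N^{n(n-1)/8-o(1)}$ local maxima for $N$ observations without repetitions.
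\end{abstract}

\section{Introduction}

Our main result is the following lower bound. The title is its case $k=2$.

\begin{theorem}
\label{thm:main}
For every $M\geq 4$ and $\varepsilon>0$ there is a sample of rational numbers, taking $M$ distinct values with suitable multiplicities, that has the following property. For every $k$ with $2\leq k\leq M/2$, the log-likelihood function for mixtures of $k$ univariate Gaussians, with unknown weights, means and variances, has at least
\[
\binom{M-2}{2k-2}
\]
non-degenerate local maxima. They induce pairwise distinct clusterings of the sample, and all their variances lie within $\varepsilon$ of $1$.
\end{theorem}

A local maximum is {\em non-degenerate} if its Hessian is negative definite. Its {\em clustering} is the unordered partition of the data obtained by assigning each point to its most probable component. In particular, relabeling the components does not contribute to our counts.

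Am\'endola, Drton and Sturmfels \cite{ADS} showed that Gaussian mixtures have no maximum likelihood degree, and they asked whether the number of non-trivial critical points is bounded nonetheless. Their answer, in \cite[Section~3]{ADS}, is a sample of $M/2$ close pairs in which each pair captures one of two components. We know of no superlinear lower bound for that model. Theorem~\ref{thm:main} replaces the pairs by all runs of two or more consecutive points, apart from the two leftmost points.

As far as clusterings are concerned, there is almost no room for more. Two univariate Gaussians can split $M$ points in at most $\binom{M}{2}+1$ ways, whether or not the parameters are critical. So, for our sample, asking for a local maximum of the likelihood rules out only a vanishing fraction of the candidates. For each fixed $k$, the exponent $2k-2$ is optimal in the same sense.

The number $M$ of distinct values is a natural parameter in algebraic statistics, where one fixes the states and lets the counts vary. For instance, the likelihood equation of the Cauchy location model \cite{Ree} has degree $2M-1$ whatever the multiplicities. We stress that the sample size $N$ in our proof of Theorem~\ref{thm:main} is doubly exponential in $M$. Measured in $N$, that theorem does not improve on \cite{ADS}.

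In higher dimensions, samples of polynomial size suffice for our bounds. The classical source of local maxima there is Day's observation \cite{Day} that a component can settle on a few nearly coplanar points. Groups of $n+1$ points in $\RR^n$ offer $O(N^{n+1})$ candidates, and constraints on the covariance matrices \cite{GGMM,Hat} are designed to exclude such fits. Theorem~\ref{thm:high} shows that the worst-case exponent, in $M$ and also in $N$, is at least quadratic in $n$. This holds even if one counts only maxima with balanced weights and well-conditioned covariance matrices.

Related work concerns other landscapes. Jin et al.~\cite{Jin} and Chen et al.~\cite{CSXZ} study local maxima of the population likelihood with known weights and covariances. Lederman et al.~\cite{Led} show that fixed points of Lloyd's algorithm proliferate in high dimension. Counting the modes of a mixture density \cite{AEH} is a different problem, in which the parameters are fixed and the point varies.

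Section~\ref{sec2} contains the upper bounds for clusterings, a lemma that turns stable clusterings into local maxima, and the proof of Theorem~\ref{thm:main}. Section~\ref{sec3} treats higher dimensions.

\section{Realizing Every Run}
\label{sec2}

A sample consists of distinct points $x_1,\ldots,x_M\in\RR^n$ with positive integer multiplicities $w_1,\ldots,w_M$. Its size is $N=\sum_i w_i$. A mixture of $k$ Gaussians has parameters $\theta=(\alpha_j,\mu_j,\Sigma_j)_{j=1}^k$, where the weights $\alpha_j>0$ sum to $1$ and the matrices $\Sigma_j$ are positive definite. Put
\[
g_j(x)\,=\,\log\alpha_j-\frac12\log\det(2\pi\Sigma_j)
-\frac12(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\enspace .
\]
The log-likelihood function is
\begin{equation}
\label{eq:loglik}
\ell(\theta)\,=\,\sum_{i=1}^M w_i\log\sum_{j=1}^k e^{g_j(x_i)}\enspace .
\end{equation}
At a non-degenerate local maximum the components are distinct, since shifting weight between equal components leaves $\ell$ constant. Such a point is therefore non-trivial in the sense of \cite{ADS}.

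We say that $\theta$ induces a clustering if, for each $i$, a unique index $j$ maximizes $g_j(x_i)$. The clusters are the non-empty fibers of the map $i\mapsto j$. Two classical counts limit their variety.

\begin{proposition}
\label{prop:upper}
Fix $M$ points in $\RR^n$, and let $\theta$ range over all parameters.
\begin{enumerate}
\item[(a)] For $n=1$, at most $\sum_{j=1}^k\frac1M\binom Mj\binom M{j-1}$ clusterings occur. This is $O(M^{2k-2})$ for fixed $k$, and it equals $\binom M2+1$ for $k=2$.
\item[(b)] For $k=2$, at most $\sum_{i=0}^{p}\binom{M-1}{i}$ clusterings occur, where $p=n(n+3)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each difference $g_j-g_l$ is a polynomial of degree at most two. On the line it cannot change sign three times, so every clustering is a non-crossing partition. By \cite{Kre}, there are $\frac1M\binom Mj\binom M{j-1}$ such partitions with $j$ blocks.

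For (b), the polynomials of degree at most two form a space of dimension $p+1$. Vanishing at the data points defines $M$ hyperplanes through its origin. These cut out at most $2\sum_{i=0}^p\binom{M-1}{i}$ regions \cite{Cov}, and opposite regions give the same clustering. \qed
\end{proof}

We now pass from partitions to parameters. Let $I_1,\ldots,I_k$ be a partition of $\{1,\ldots,M\}$ into non-empty sets, and put $N_j=\sum_{i\in I_j}w_i$. Its {\em fit} $\theta^0$ is given by
\[
\alpha_j=\frac{N_j}{N}\,,\qquad
\mu_j=\frac1{N_j}\sum_{i\in I_j}w_ix_i\,,\qquad
\Sigma_j=\frac1{N_j}\sum_{i\in I_j}w_i(x_i-\mu_j)(x_i-\mu_j)^T\enspace .
\]
If all $\Sigma_j$ are positive definite, the {\em margin} of the partition is the minimum of $g_j(x_i)-g_l(x_i)$, evaluated at $\theta^0$, over all $j$, all $i\in I_j$ and all $l\neq j$.

A partition with positive margin is a fixed point of the classification EM algorithm of Celeux and Govaert \cite{CG}. It is a familiar idea that well-separated mixtures behave like hard clusterings; see for instance \cite{CSXZ,Jin}. We need the following quantitative form.

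\begin{lemma}
\label{lem:margin}
There are constants $C_0$ and $R_0$, depending only on $n$ and $k$, such that the following holds for all $R\geq R_0$. Suppose that $N\leq R$ and that all $|x_i|\leq R$. Consider a partition whose fit $\theta^0$ satisfies $\Sigma_j\succeq R^{-1}I$ for all $j$, and whose margin is at least $C_0\log R$. Then $\ell$ has a non-degenerate local maximum that lies within distance $1/R$ of $\theta^0$ and induces this partition.
\end{lemma}

\begin{proof}
We use the Euclidean norm on parameters, with the Frobenius norm on matrices. Write $\ell=\ell_0+E$, where
\[
\ell_0=\sum_j\sum_{i\in I_j}w_i\,g_j(x_i)\,,\qquad
E=\sum_j\sum_{i\in I_j}w_i\log\Bigl(1+\sum_{l\neq j}e^{g_l(x_i)-g_j(x_i)}\Bigr)\enspace .
\]
The fit $\theta^0$ is a critical point of $\ell_0$. The Hessian of $\ell_0$ there is the quadratic form
\[
-\sum_j N_j\Bigl[\,\frac{\dot\alpha_j^2}{\alpha_j^2}
+\dot\mu_j^T\Sigma_j^{-1}\dot\mu_j
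+\frac12\operatorname{tr}\bigl((\Sigma_j^{-1}\dot\Sigma_j)^2\bigr)\Bigr]\enspace .
\]
Since $N_j\geq1$ and $\Sigma_j\preceq R^2I$, its eigenvalues are at most $-\frac12R^{-4}$.

The derivatives of $g_j(x_i)$ with respect to $\theta$ are polynomials in $1/\alpha_j$ and the entries of $\Sigma_j^{-1}$ and $x_i-\mu_j$. Within distance $1/(2R)$ of $\theta^0$, these quantities are at most $3R$ in absolute value. Hence there is $\beta=\beta(n,k)\geq1$ such that the derivatives of orders one to three have norm at most $R^\beta$ there, for all $R\geq2$.

Let $\mathcal B$ be the closed ball of radius $\rho=R^{-\beta-6}$ around $\theta^0$, and let $\Delta$ be the margin. On $\mathcal B$, the Hessian of $\ell_0$ differs from its value at $\theta^0$ by at most $R^{\beta+1}\rho=R^{-5}$. So its eigenvalues are at most $-\frac13R^{-4}$ when $R\geq6$. Each $g_j(x_i)$ differs from its value at $\theta^0$ by at most $R^{-6}$, so every exponent in $E$ is at most $1-\Delta$.

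Take $C_0=3\beta+12$. For large $R$, each inner sum $S$ in $E$ satisfies $S\leq ke^{1-\Delta}\leq1$ on $\mathcal B$. Moreover $|\nabla S|\leq2R^\beta S$ and $\|\nabla^2S\|\leq6R^{2\beta}S$. Therefore, on $\mathcal B$ and for large $R$,
\[
|\nabla E|,\ \|\nabla^2E\|\;\leq\;10\,k\,R^{2\beta+1}e^{1-\Delta}
\;\leq\;10\,e\,k\,R^{-\beta-11}\;\leq\;\tfrac1{12}\,\rho\,R^{-4}\enspace .
\]
Thus $\nabla^2\ell\preceq-\frac14R^{-4}I$ on $\mathcal B$, while $|\nabla\ell(\theta^0)|\leq\frac1{12}\rho R^{-4}$. On the boundary of $\mathcal B$, Taylor's formula gives
\[
\ell-\ell(\theta^0)\,\leq\,\Bigl(\frac1{12}-\frac18\Bigr)\rho^2R^{-4}\,<\,0\enspace .
\]
The maximum of $\ell$ on $\mathcal B$ is therefore interior and non-degenerate. It induces the given partition because $1-\Delta<0$. \qed
\end{proof}

To see the idea of the construction, compare the standard Gaussian with a Gaussian of large mean $\mu$ and variance $1-\delta$, where $\delta>0$ is small. The second density is the larger one on an interval that is roughly $(\mu/2,\,2\mu/\delta)$. The mean sets the left endpoint, and the variance deficit $\delta$ then sets the right endpoint. We shall choose a sequence of weighted points in which every infinite tail has variance exactly $1$. The first point of a run determines its mean. Cutting off the tail creates a deficit, and this deficit is just right to exclude the points that were cut off.

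\begin{proof}[of Theorem \ref{thm:main}]
Put $L=M-2$ and let $t$ be a large integer. All asymptotic notation refers to $t\to\infty$ with $M$ fixed. Starting from $y_1=m_1=t$, define for $i\geq1$
\begin{align*}
y_{i+1}&=y_i^3\,,&
m_{i+1}&=m_i+y_{i+1}-\frac1{y_{i+1}}\,,&
W_i&=y_i^{-3}\,,\\
x_i&=m_i-\frac1{y_{i+1}}\,,&
w_i&=W_i-W_{i+1}\enspace .
\end{align*}
Then $x_i\sim m_i\sim y_i$ and $w_i\sim y_i^{-3}$. The sample consists of the points $x_1<\cdots<x_L$ with masses $w_1,\ldots,w_L$, together with $-1$ and $1$, each with mass $y_L^2$. Multiplying all masses by $y_{L+1}^3$ turns them into integer multiplicities and changes no fit. The resulting sample size is $N\sim2y_L^{11}$, so $\log N=O(\log t)$.

\smallskip
\noindent{\em The moments of a run.}
Let $Z$ be a standard normal variable. Every polynomial $Q$ of degree at most two satisfies
\begin{equation}
\label{eq:split}
w_i\,Q(x_i)\,=\,W_i\,\EE\,Q(m_i+Z)\,-\,W_{i+1}\,\EE\,Q(m_{i+1}+Z)\enspace .
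\end{equation}
Indeed, with $y=y_{i+1}$ we have $W_{i+1}=W_i/y^2$, $m_i-x_i=1/y$ and $m_{i+1}-x_i=y$. For $Q=1$ the identity is the definition of $w_i$. For $Q=x-x_i$ and $Q=(x-x_i)^2$ it reads $W_i/y=W_{i+1}y$ and $W_i(1+y^{-2})=W_{i+1}(1+y^2)$, and both hold.

Fix $1\leq a<b\leq L$, and put $\tau=W_{b+1}/W_a$ and $d=m_{b+1}-m_a$. The sum of (\ref{eq:split}) over $a\leq i\leq b$ telescopes. It shows that the run $\{x_a,\ldots,x_b\}$ has mean and variance
\[
\mu\,=\,m_a-\frac{\tau d}{1-\tau}\,,\qquad
\sigma^2\,=\,1-\frac{\tau d^2}{(1-\tau)^2}\enspace .
\]
Here $\tau=y_a^3/y_b^9$ and $d\sim y_b^3$. Since $a<b$, we obtain
\begin{equation}
\label{eq:run}
\mu\sim y_a\,,\qquad \sigma^2\to1\,,\qquad
\delta:=\sigma^{-2}-1\,\sim\,(y_a/y_b)^3\enspace .
\end{equation}

\smallskip
\noindent{\em The partitions.}
Choose indices
\[
1\leq a_1<b_1<a_2<b_2<\cdots<a_{k-1}<b_{k-1}\leq L\enspace .
\]
For $j<k$, let cluster $j$ be the run $\{x_{a_j},\ldots,x_{b_j}\}$. Let cluster $k$ consist of all other points, including $\pm1$. This gives $\binom{L}{2k-2}$ distinct partitions.

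We have $\sum_{i\leq L}w_i(1+x_i+x_i^2)=o(1)$. Hence cluster $k$ has mean $\mu_k=o(y_L^{-2})$ and variance $\sigma_k^2=1+o(y_L^{-2})$. It follows that $(x-\mu_k)^2/\sigma_k^2=x^2+o(1)$ at every data point $x$.

\smallskip
\noindent{\em The margins.}
Fix $j<k$, and use the notation (\ref{eq:run}) for $(a,b)=(a_j,b_j)$. All fitted weights lie between $1/N$ and $1$. So, at every data point,
\[
q(x):=2\bigl(g_j(x)-g_k(x)\bigr)
\,=\,-\delta x^2+\frac{2\mu}{\sigma^2}\,x-\frac{\mu^2}{\sigma^2}+O(\log t)\enspace .
\]
There are three cases.
\begin{itemize}
\item If $x=\pm1$, or $x=x_i$ with $i<a$, then $x=o(y_a)$. Hence $q(x)\sim-y_a^2$.
\item If $x=x_i$ with $a\leq i\leq b$, then $\delta x_i=O(y_a^3/y_b^2)=o(y_a)$. Hence
\[
q(x)\,=\,(2+o(1))\,y_ay_i-(1+o(1))\,y_a^2\,\geq\,(1-o(1))\,y_ay_i\enspace .
\]
\item If $x=x_i$ with $i>b$, then $y_i\geq y_b^3$, so $\delta x_i\geq(1-o(1))\,y_a^3$. Hence $q(x)\leq-(1-o(1))\,y_a^3y_i$.
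\end{itemize}
For large $t$ we conclude that $g_j-g_k\geq t^2/3$ on cluster $j$, and that $g_j-g_k\leq-t^2/3$ at all other data points. This holds for every $j<k$. On cluster $j$ it also gives $g_j-g_l\geq2t^2/3$ for $l\neq j,k$. The margin is therefore at least $t^2/3$.

Now apply Lemma~\ref{lem:margin} with $R=N$. Its hypotheses hold for large $t$, since $x_L\leq N$, the variances tend to $1$, and $\log N=O(\log t)$. There are finitely many choices of $k$ and of the indices, so one value of $t$ serves for all of them. The variances at the resulting maxima also tend to $1$. \qed
\end{proof}

\begin{example} \rm
Let $M=5$ and $k=2$. To leading order, the data points are $-1,1,t,t^3,t^9$, and their masses are $t^{18},t^{18},t^{-3},t^{-9},t^{-27}$. Table~\ref{tab:runs} describes the three fits. In the first two rows the mean is essentially the same. The variance deficit alone decides whether $x_3\sim t^9$ belongs to the run.
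\end{example}

\begin{table}[t]
\caption{\label{tab:runs} Leading terms of the three fits for $M=5$ and $k=2$.}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|c|c|c|}
\hline
run & $\mu_1$ & $1-\sigma_1^2$ & interval where $g_1>g_2$\\ \hline
$x_1,x_2$ & $t$ & $t^{-6}$ & $(t/2,\;2t^{7})$\\ \hline
$x_1,x_2,x_3$ & $t$ & $t^{-24}$ & $(t/2,\;2t^{25})$\\ \hline
$x_2,x_3$ & $t^3$ & $t^{-18}$ & $(t^3/2,\;2t^{21})$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Many Balanced Maxima}
\label{sec3}

The maxima in Theorem~\ref{thm:main} have nearly equal variances, but all their weights except one are tiny, and the sample is enormous. From now on $k=2$. Call a parameter {\em balanced} if both weights lie in $[1/3,2/3]$ and all eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/5,2]$.

\begin{problem}
How close can the balanced local maxima come to the bound in Proposition~\ref{prop:upper}(b), if the sample size is polynomial in $M$? How many can there be if no observation is repeated?
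\end{problem}

We answer the first question up to a factor $O(M)$. For the second, we determine the order of the exponent for maxima with distinct clusterings.

\begin{theorem}
\label{thm:high}
Fix $n\geq2$, and consider mixtures of two Gaussians in $\RR^n$ with unknown weights, means and covariance matrices. There is a constant $c=c(n)>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all large $M$, some sample in $\QQ^n$ with at most $M$ distinct points and size $O(M^{12}\log^4M)$ has at least $c\,M^{n(n+3)/2-1}$ local maxima.
\item[(b)] For all large $N$, some sample of at most $N$ points in $\QQ^n$, none of them repeated, has at least $c\,(N/\log^4N)^{n(n-1)/8}$ local maxima.
\end{enumerate}
In both cases these maxima are non-degenerate and balanced, and they induce pairwise distinct clusterings.
\end{theorem}

We shall use two heavy, distant groups of points, together with light points near the decision boundary. Moving a light point from one cluster to the other stretches one covariance matrix and shrinks the other. The boundary then moves past that point and confirms its new assignment. A row of $m$ suitably spaced points can thus hold the boundary in $m+1$ positions. The task is to make many such rows operate independently.

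For $v\in\RR^n$ put $\bar v=(2v_1-3,v_2,\ldots,v_n)$. Then
\begin{equation}
\label{eq:boundary}
|\bar v|^2-|v|^2\,=\,3(v_1-1)(v_1-3)\enspace .
\end{equation}
After rescaling, the decision boundary will be close to the hyperplanes $H_1=\{v_1=1\}$ and $H_3=\{v_1=3\}$. The influence of a light point at $u$ on a light point at $v$ will be
\[
K(u,v)\,=\,\langle u,v\rangle^2+\langle\bar u,\bar v\rangle^2\enspace .
\]
Writing $v'=(v_2,\ldots,v_n)$, we have
\begin{equation}
\label{eq:kernel}
K(u,v)=
\begin{cases}
\,2\langle u,v\rangle^2 & \text{if } u,v\in H_1 \text{ or } u,v\in H_3\,,\\
\,18+2\langle u',v'\rangle^2 & \text{if one lies in } H_1 \text{ and the other in } H_3\,.
\end{cases}
\end{equation}

Let $G_1,\ldots,G_r$ be disjoint, finite, non-empty subsets of $H_1\cup H_3$, with union $G$. Attach a nonzero integer $\lambda_v$ to each $v\in G$, and put
\[
h_s(v)\,=\,\sum_{u\in G_s}\lambda_uK(u,v)\,,\qquad s=1,\ldots,r\enspace .
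\]
We call these data a system of $r$ {\em ladders of height} $m$ if
\begin{equation}
\label{eq:ladder}
\operatorname{sgn}(\lambda_v)\,h_s(v)\;\geq\;2+2m\sum_{s'\neq s}|h_{s'}(v)|
\qquad\text{for all } s \text{ and all } v\in G_s\enspace .
\end{equation}
The {\em mass} of the system is $B=m\sum_{v\in G}|\lambda_v|$.

\begin{proposition}
\label{prop:ladders}
Fix $n$ and the sets $G_1,\ldots,G_r$. Consider a system of ladders on these sets, of height $m$ and sufficiently large mass $B$. Then there is a sample in $\RR^n$, with $4n+m|G|$ distinct points and size $O(B^4\log^4B)$, for which $\ell$ has at least $(m+1)^r$ non-degenerate local maxima with distinct clusterings. Uniformly over these maxima, as $B\to\infty$,
\[
\alpha_1\to\tfrac12\,,\qquad\Sigma_1\to I\,,\qquad
\Sigma_2\to\operatorname{diag}(\tfrac14,1,\ldots,1)\enspace .
\]
\end{proposition}

Here is what this gives in the plane.

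\begin{table}[t]
\caption{\label{tab:plane} A system of four ladders in the plane.}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|c|c||c|c|c|c|}
\hline
set & $v$ & $\lambda_v$ & $h_1(v)$ & $h_2(v)$ & $h_3(v)$ & $h_4(v)$\\ \hline
$G_1$ & $(1,1)$ & $1$ & $8$ & $0$ & $0$ & $0$\\ \hline
$G_2$ & $(1,-1)$ & $1$ & $0$ & $8$ & $0$ & $0$\\ \hline
$G_3$ & $(1,1/3)$ & $9\Lambda$ & $32/9$ & $8/9$ & $128\Lambda/9$ & $0$\\
 & $(1,3)$ & $-\Lambda$ & $32$ & $8$ & $-128\Lambda$ & $0$\\ \hline
$G_4$ & $(3,1)$ & $\Lambda^2$ & $20$ & $20$ & $128\Lambda$ & $72\Lambda^2$\\
 & $(3,-1)$ & $-\Lambda^2$ & $20$ & $20$ & $128\Lambda$ & $-72\Lambda^2$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example} \rm
Table~\ref{tab:plane} lists four sets in $\RR^2$, with six points in total. Condition (\ref{eq:ladder}) holds for $\Lambda=4m$. Hence, for large $m$, a sample on $6m+8$ points of the plane has at least $(m+1)^4$ balanced local maxima. The table is block triangular: heavy ladders have no influence on light ones, and light ladders are too weak to disturb heavy ones.
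\end{example}

\begin{proof}[of Proposition \ref{prop:ladders}]
Implied constants depend only on $n$ and the sets $G_s$. Put
\[
T=\lceil\log B\rceil\,,\qquad A=2nB^4T^4\,,\qquad
\eta=\frac1{B^2T}\,,\qquad U=\sqrt{\eta A}\enspace .
\]
These choices ensure that
\begin{equation}
\label{eq:scales}
\eta B\to0\,,\qquad \eta U^2=2nT^2\,,\qquad
\eta^2B^2U^2=2nT\,,\qquad B/A\leq\eta^2B^2\enspace .
\end{equation}
Define two affine coordinate systems on $\RR^n$ by $z_1(Uv)=Uv$ and $z_2(Uv)=U\bar v$.

\smallskip
\noindent{\em The sample and its partitions.}
For $j=1,2$, the $j$th {\em core} consists of the $2n$ points with $z_j=\pm\sqrt n\,e_a$, $1\leq a\leq n$, each of multiplicity $A/(2n)$. In the coordinates $z_j$, it has mean $0$ and covariance matrix $I$. For each $v\in G$ and $1\leq i\leq m$, we add a {\em rung}
\[
x_{v,i}\,=\,U(v+\delta_{v,i}\,e_1)
\]
of multiplicity $|\lambda_v|$. The small numbers $\delta_{v,i}$ are chosen below. The sample size is $N=2A+B$.

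Each $\kappa\in\{0,1,\ldots,m\}^r$ defines a partition. Core $j$ goes to cluster $j$. For $v\in G_s$, the rung $x_{v,i}$ goes to cluster $1$ if
\begin{equation}
\label{eq:rule}
\lambda_v\,\bigl(\kappa_s-i+\tfrac12\bigr)\,>\,0\enspace ,
\end{equation}
and to cluster $2$ otherwise. Let $b_j(v)$ be the total multiplicity of those rungs $x_{v,1},\ldots,x_{v,m}$ that go to cluster $j$. Set
\[
S_1=\sum_{u\in G}b_1(u)\,uu^T\,,\qquad
S_2=\sum_{u\in G}b_2(u)\,\bar u\bar u^T\,,\qquad
F_v(\kappa)=v^TS_1v-\bar v^TS_2\bar v\enspace .
\]
For $v\in G$, all three are $O(B)$. Raising $\kappa_s$ by one adds $\lambda_u$ to $b_1(u)$ and subtracts it from $b_2(u)$, for every $u\in G_s$. Hence
\begin{equation}
\label{eq:affine}
F_v(\kappa)\,=\,F_v(0)+\sum_{s=1}^r\kappa_s\,h_s(v)\enspace .
\end{equation}

For $v\in G_s$ we now choose $\delta_{v,i}$, independently of $\kappa$, so that
\begin{equation}
\label{eq:rung}
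|z_2(x_{v,i})|^2-|z_1(x_{v,i})|^2
\,=\,-\eta U^2\Bigl(F_v(0)+\bigl(i-\tfrac12\bigr)h_s(v)\Bigr)\enspace .
\end{equation}
By (\ref{eq:boundary}), the left side is $3U^2\delta_{v,i}(\delta_{v,i}-2)$ for $v\in H_1$, and $3U^2\delta_{v,i}(\delta_{v,i}+2)$ for $v\in H_3$. The right side is $O(\eta U^2B)$. So, for large $B$, there is a solution $\delta_{v,i}=O(\eta B)$. Since $h_s(v)\neq0$, different indices $i$ give different points. The $4n+m|G|$ points are then distinct for large $B$, and so are the $(m+1)^r$ partitions.

\smallskip
\noindent{\em The fits.}
All estimates below are uniform in $\kappa$. Cluster $j$ has total multiplicity $A+O(B)$. In the coordinates $z_j$, its mean is $\nu_j=O(BU/A)=O(\eta B/U)$, and its covariance matrix is
\[
C_j\,=\,\frac{A\,I+U^2\bigl(S_j+O(\eta B^2)\bigr)}{A+O(B)}-\nu_j\nu_j^T
\,=\,I+\eta S_j+O(\eta^2B^2)\enspace .
\]
In particular, the fits have the limits stated in the proposition. We also get $C_j^{-1}=I-\eta S_j+O(\eta^2B^2)$. Every data point $x$ has $z_j=z_j(x)=O(U)$. Using (\ref{eq:scales}), we find
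\begin{equation}
\label{eq:expand}
\begin{aligned}
2g_j(x)&\,=\,-(z_j-\nu_j)^TC_j^{-1}(z_j-\nu_j)+O(1)\\
&\,=\,-|z_j|^2+\eta\,z_j^TS_jz_j+O(T)\enspace .
\end{aligned}
\end{equation}

\smallskip
\noindent{\em The margins.}
At a point of core $j$ we have $z_j=O(1)$ and $|z_{3-j}|\geq U$. So (\ref{eq:expand}) gives $g_j-g_{3-j}\geq U^2/3$ there, for large $B$.

At a rung $x_{v,i}$ with $v\in G_s$, we have $z_1=U(v+O(\eta B))$ and $z_2=U(\bar v+O(\eta B))$. Consequently,
\[
\eta\,\bigl(z_1^TS_1z_1-z_2^TS_2z_2\bigr)\,=\,\eta U^2F_v(\kappa)+O(T)\enspace .
\]
Combining this with (\ref{eq:affine}), (\ref{eq:rung}) and (\ref{eq:expand}) yields
\[
g_1(x_{v,i})-g_2(x_{v,i})\,=\,
nT^2\Bigl[\bigl(\kappa_s-i+\tfrac12\bigr)h_s(v)+\sum_{s'\neq s}\kappa_{s'}h_{s'}(v)\Bigr]+O(T)\enspace .
\]
We have $|\kappa_s-i+\frac12|\geq\frac12$ and $0\leq\kappa_{s'}\leq m$. By (\ref{eq:ladder}), the bracket has absolute value at least $1$, and its sign is that of the left side of (\ref{eq:rule}). Thus each rung prefers its own cluster, and the margin is at least $T^2/2$ for large $B$.

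Finally, $\log N=O(T)$, and all data points have norm $O(U)=o(N)$. Lemma~\ref{lem:margin} with $R=N$ applies to each of the partitions. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:high}]
Take an orthogonal matrix with first row $(1,\ldots,1)/\sqrt n$, and multiply its columns by $\sqrt n$. This gives pairwise orthogonal vectors $u_1,\ldots,u_n\in H_1$ with $|u_a|^2=n$. Let $\Lambda$ be a positive integer. We use sets of three types, and compute their functions $h$ from (\ref{eq:kernel}).

\smallskip
\noindent{\em Type I.}
For $1\leq a\leq n$, take the single point $u_a$, with $\lambda=1$. On $H_1$ we have $h(v)=2\langle u_a,v\rangle^2$. This equals $2n^2$ at $u_a$ and vanishes on the other sets of type~I.

\smallskip
\noindent{\em Type II.}
For $1\leq a<b\leq n$, take the points $(2u_a+u_b)/3$ and $2u_a-u_b$ of $H_1$, with $\lambda=9\Lambda$ and $\lambda=-\Lambda$ respectively. On $H_1$ we have
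\[
h(v)\,=\,2\Lambda\bigl(\langle2u_a+u_b,v\rangle^2-\langle2u_a-u_b,v\rangle^2\bigr)
\,=\,16\Lambda\,\langle u_a,v\rangle\langle u_b,v\rangle\enspace .
\]
Its values at the two points are $32n^2\Lambda/9$ and $-32n^2\Lambda$. It vanishes on all other sets of types I and II, because each of their points is orthogonal to $u_a$ or to $u_b$.

\smallskip
\noindent{\em Type III.}
For $2\leq a\leq n$, take the points $3e_1\pm e_a$ of $H_3$, with $\lambda=\pm\Lambda^2$. The function $h$ vanishes on all of $H_1$. On $H_3$ it equals
\[
h(v)\,=\,2\Lambda^2\bigl((9+v_a)^2-(9-v_a)^2\bigr)\,=\,72\Lambda^2v_a\enspace .
\]
So it is $\pm72\Lambda^2$ at the two points, and it vanishes on every other set.

\smallskip
For (a) we use all these sets. They are disjoint, and their number is
\[
r\,=\,n+\binom n2+(n-1)\,=\,\frac{n(n+3)}2-1\enspace .
\]
We check (\ref{eq:ladder}), with implied constants depending only on $n$. At a point of type~I, it reads $2n^2\geq2$. At a point of type~II, the left side is at least $\Lambda$. The right side involves only functions of type~I, so it is $O(m)$. At a point of type~III, the left side is $72\Lambda^2$ and the right side is $O(m\Lambda)$. Hence (\ref{eq:ladder}) holds for $\Lambda=Cm$, where $C=C(n)$ is a large integer.

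The mass is $B=O(m^3)$, and $|G|=n^2+2n-2$. We take $m=\lfloor(M-4n)/|G|\rfloor$. Proposition~\ref{prop:ladders} gives $(m+1)^r\geq cM^r$ maxima for a sample of size $O(M^{12}\log^4M)$.

For (b) we use only the $\binom n2$ sets of type~II, with $\Lambda=1$. The sum in (\ref{eq:ladder}) is then zero, so the condition holds for every $m$. The mass is $B=10\binom n2m$, and the sample size is $O(m^4\log^4m)$. This is at most $N$ if $m=\lfloor c'N^{1/4}/\log N\rfloor$ for a small constant $c'>0$. The number of maxima is at least $(m+1)^{n(n-1)/2}$, which is the claimed bound.

It remains to perturb the data. The function $\ell$ depends smoothly on $\theta$ and on the list of observations. By the Implicit Function Theorem, our finitely many non-degenerate maxima persist under small changes of that list. They stay balanced, and each observation stays in its cluster. In (a) we move each distinct point to a nearby rational point. In (b) we move the observations individually to distinct rational points. \qed
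\end{proof}

\section{Conclusion}

For suitable samples, being a local maximum of the likelihood says little about a clustering. On the line, with arbitrary multiplicities and fixed $k$, the largest number of clusterings that come from local maxima is $\Theta(M^{2k-2})$. For $k=2$ it is $M^2/2-O(M)$. For two components in fixed dimension $n\geq2$, its order lies between $M^{p-1}$ and $M^p$, where $p=n(n+3)/2$. Without repeated observations, the exponent is still of order $n^2$.

\begin{remark} \rm
Our bounds carry over to the population problem discussed at the end of \cite{ADS}. Replace each data point $x_i$ by a Gaussian with mean $x_i$ and covariance matrix $s^2I$. The mixture log-density and its derivatives in $\theta$ grow polynomially in $x$, locally uniformly in $\theta$. So, as $s\to0$, the expected log-likelihood converges to $\ell/N$ locally uniformly with two derivatives, and non-degenerate maxima persist. In particular, the Kullback-Leibler divergence from a mixture of $M$ univariate Gaussians to the two-component model can have $\binom{M-2}{2}$ local minima. Unlike in \cite{Jin}, the fitted model here has fewer components than the true one.
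\end{remark}

\begin{remark} \rm
Proposition~\ref{prop:upper} bounds the number of clusterings. It does not bound the total number of local maxima, since several of them might induce the same clustering. Also, the maxima in Theorem~\ref{thm:high} are close to one another, and their clusterings differ on a vanishing fraction of the observations. They bear on exact and certified maximization, the setting of \cite{ADS}, and do not show that approximate estimation is hard.
\end{remark}

Three questions remain. For two univariate Gaussians, is the total number of non-degenerate local maxima $O(M^2)$? Can it grow faster than linearly in the sample size $N$? And for $n\geq2$, can the clusterings that come from local maxima reach the order $M^p$?

\end{document}
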